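# Constant Time per Swap for Sampling Binary Matrices with Fixed Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swap algorithm and Wang's Rectangle Loop algorithm sample $m\times n$ binary matrices with fixed margins, and both can spend almost all of their time on failed proposals. We show that this cost can be removed. For all margins with no constant row or column, after $O((m+n)^2\log(m+n))$ preprocessing on a word RAM, either chain can be simulated exactly in constant expected time per successful swap. Two lower bounds accompany the construction. On some $n\times n$ margins, a memoryless method restricted to queries of the Rectangle Loop type needs $\Omega(n)$ queries to produce the next swap of either chain. Under the OMv conjecture, the exact number of available swaps cannot be maintained along arbitrary swap sequences in time $O(n^{1-\delta})$ per swap. The results concern the cost of running the chains, not their mixing times.

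## 1 Introduction

Ecologists record which species live at which sites in a binary occurrence matrix. To decide whether a pattern in it is remarkable, they compare it with random matrices having the same row and column sums. In network analysis the same task appears as sampling bipartite graphs with given degrees.

One family of methods builds a matrix from scratch, by importance sampling or exact counting [CDHL05, MH13]. The other runs a Markov chain. The classical chain proposes a random $2\times2$ submatrix and swaps it if it is a checkerboard [BC89, RJB96]. Fu, Qin and Wang [FQW26] proved that its lazy version mixes rapidly for all margins. Wang [Wan19] introduced the Rectangle Loop algorithm to make proposals succeed more often. He proved that it dominates the swap algorithm in Peskun's order, and he compared the two empirically by *swaps per iteration* and *time per swap*. We ask how far these two quantities can be improved.

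Earlier work avoids failed proposals in two ways. The first is to make larger moves, as in the Curveball algorithm [Ver08, SNB+14] and the Snake algorithm of Nie, Wang and Zhang [NWZ26]. For the Snake algorithm, the work per flipped entry is proved to be constant for bounded or balanced margins. It is proved to be polylogarithmic under a one-sided density condition.

The second way is to choose among the available swaps and correct for their number [AS05, CDA09, RC12], in the spirit of rejection-free Monte Carlo [BKL75]. The exact corrections use that number, which is essentially a count of 4-cycles. Such counts are believed to be expensive to maintain [HHH22].

In this paper we introduce the Staircase algorithm, which draws a checkerboard from exactly the required distribution without counting checkerboards. It applies to all margins with no constant row or column. After preprocessing, it gives the following.

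* The swap chain and the Rectangle Loop chain can be simulated, holding times included, in $O(1)$ expected time per successful swap.
* There is a symmetric swap chain with $O(1)$ expected time per iteration that moves with probability bounded below by an absolute constant, from every state.

Both of Wang's measures therefore reach their optimal order. To our knowledge, constant work per flipped entry had not been proved for arbitrary margins.

Section 2 reviews the two chains. Section 3 describes the new algorithm and Section 4 analyses it. Section 5 contains the lower bounds and two applications.

## 2 Existing Methods

Let $\Sigma_{\mathbf r,\mathbf c}\neq\emptyset$ be the set of $m\times n$ binary matrices with row sums $r_i$ and column sums $c_j$. As in [Wan19], we assume throughout that $0<r_i<n$ and $0<c_j<m$. We sort the rows and columns so that
$$r_1\ge\dots\ge r_m,\qquad c_1\ge\dots\ge c_n.$$

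A *checkerboard* $C$ of $A$ consists of rows $i,k$ and columns $j,l$ with
$$A_{ij}=A_{kl}=1,\qquad A_{il}=A_{kj}=0.$$
It has two *names*, $(i,k,j,l)$ and $(k,i,l,j)$. Flipping its four entries gives a matrix $A^C$. These swaps connect $\Sigma_{\mathbf r,\mathbf c}$ [Rys57].

Let $s(A)$ be the number of checkerboards. We have $s(A)\ge1$. Otherwise the rows would be nested, and a zero of the first row would lie in an empty column.

### 2.1 Swap Algorithm

One iteration picks two rows and two columns uniformly and swaps them if they form a checkerboard. Its kernel is
$$\mathbb P_s(A,A^C)=\frac{4}{m(m-1)n(n-1)}.\tag{1}$$

### 2.2 Rectangle Loop Algorithm

One iteration starts at a uniform cell and takes two steps. From a one it steps to a uniform zero in the same row, and from a zero to a uniform one in the same column. The three cells determine a rectangle, which is swapped if it is a checkerboard. The transition probability computed in [Wan19] factors as
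$$\mathbb P_r(A,A^C)=\frac1{mn}\Big(\frac1{n-r_i}+\frac1{n-r_k}\Big)\Big(\frac1{c_j}+\frac1{c_l}\Big).\tag{2}$$

## 3 Staircase Algorithm

To treat both chains together, we give weights $\alpha_i$ to the rows and $\beta_j$ to the columns. Call the weights *admissible* if they are positive integers of size at most $2(m+n)$, the sequence $\alpha$ is nonincreasing, the sequence $\beta$ is nondecreasing, and
$$n-r_k\le2(n-r_i)\ \Rightarrow\ \alpha_i\le2\alpha_k,\qquad\quad c_l\le 2c_j\ \Rightarrow\ \beta_j\le2\beta_l.\tag{3}$$
Put $\beta(S)=\sum_{j\in S}\beta_j$ and
$$w(C)=(\alpha_i+\alpha_k)(\beta_j+\beta_l),\qquad W(A)=\sum_C w(C),$$
where $C$ ranges over the checkerboards of $A$. The swap algorithm corresponds to $\alpha=\beta=1$.

The idea is to compare $A$ with the staircase obtained by pushing all its ones to the left. Let $R_i=\{j:A_{ij}=1\}$. The *holes* and *extras* of row $i$ are
$$H_i=\{j\le r_i:A_{ij}=0\},\qquad X_i=\{j>r_i:A_{ij}=1\}.$$
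These sets have the same size $e_i$, and $e_i\le n-r_i$. The sum $\sum_i e_i$ is the discrepancy that Brualdi and Sanderson [BS99] use to measure nestedness. For any two rows,
$$R_i\setminus R_k\ \subseteq\ X_i\cup H_k\cup\{j:r_k<j\le r_i\}.\tag{4}$$

For example, take
$$A=\begin{pmatrix}1&1&0&1&1\\1&0&1&0&0\\1&1&0&0&0\\0&1&0&0&0\end{pmatrix}.$$
In rows 1 and 2, column 3 has a zero above a one. To complete a checkerboard we need a column of $R_1\setminus R_2$. Formula (4) offers $X_1=\{5\}$, $H_2=\{2\}$ and $\{3,4\}$, and three of these four candidates work.

We turn (4) into a subroutine $\mathrm{Pick}(i,k,t)$. Regard the three sets as one list, of length $e_i+e_k+(r_i-r_k)_+$. Fail if this length exceeds $t$. Otherwise choose a uniform position in $\{1,\dots,t\}$ and return the column there. Fail if the position is empty or holds the second copy of an element of $X_i\cap H_k$. When the list fits, each column of $R_i\setminus R_k$ is returned with probability exactly $1/t$.

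A trial starts from a *seed*. Define the *window* of row $i$ by
$$\mathcal N_i=\{k:|r_k-r_i|\le e_i/2\}.$$
This is an interval of rows. There are three types of seed.

| Type | Seed | Mass |
|---|---|---|
| 1 | $(i,k,l)$ with $i<k$, $A_{il}=0$, $A_{kl}=1$ | $\alpha_i\beta_l(r_i-r_k)$ |
| 2 | $(i,l,j)$ with $l<j$, $A_{il}=0$, $A_{ij}=1$ | $\alpha_i\beta_j(c_l-c_j)$ |
| 3 | a row $i$ | $\alpha_i\,\lvert\mathcal N_i\rvert\,e_i\,\beta(X_i)$ |

Write $Z_1,Z_2,Z_3$ for the total masses of the three types. Given the margins, the mass of a seed depends on a single row or column of $A$. This is what will make updates cheap. The normalizing constant $M(A)\ge Z_1+Z_2+Z_3$ below is specified in Lemma 3.

**Algorithm 1 (one Staircase trial).**

1. Draw each seed with probability equal to its mass divided by $M(A)$. Fail with the remaining probability.
2. Complete the seed to a quadruple $(i,k,j,l)$.
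   * *Type 1.* Let $j=\mathrm{Pick}(i,k,5(r_i-r_k))$.
   * *Type 2.* Let $k$ be the row of a uniform one in column $l$.
   * *Type 3.* Choose $k$ uniformly in $\mathcal N_i$ and let $l=\mathrm{Pick}(k,i,3e_i)$. With probability $1/4$, choose $j\in X_i$ proportionally to $\beta_j$. Otherwise let $j=\mathrm{Pick}(i,k,3e_i)$.
3. Fail unless $(i,k,j,l)$ names a checkerboard $C$.
4. Let $\mu(C)/M(A)$ be the probability that Steps 1–2 produce a name of $C$. Return $C$ with probability $w(C)/(108\,\mu(C))$, and fail otherwise.

## 4 Theoretical Results

Put $L=m+n$. We work on a word RAM with $O(\log L)$-bit words and access to uniform random words. We use two known tools.

**Weighted lists** [HMM93]. A list of $L$ nonnegative integer weights of size $L^{O(1)}$ can be stored in linear time and space. Changing a weight, or drawing an index proportionally to its weight, then takes $O(1)$ expected time. Shorter lists are padded with zeros.

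**Geometric variables** [BF13]. A geometric variable whose parameter is a ratio of two $O(\log L)$-bit integers can be drawn exactly in $O(1)$ expected time.

Throughout, $\kappa=4860$. We have not tried to optimize this constant.

**Theorem 1.** *For all margins with no constant row or column and all admissible weights, there is an integer-valued function $U$ on $\Sigma_{\mathbf r,\mathbf c}$ with*
$$W(A)\le U(A)\le\kappa\,W(A)$$
*such that Algorithm 1 returns each checkerboard $C$ of $A$ with probability exactly $w(C)/U(A)$.*

*After preprocessing in $O(L^2\log L)$ time and space, a trial takes $O(1)$ expected time. So does updating the data structure, including the value $U(A)$, after any swap.*

The proof uses three lemmas. The first shows that every checkerboard is proposed often enough for Step 4 to make sense.

**Lemma 1.** *Every checkerboard satisfies $w(C)\le108\,\mu(C)$.*

*Proof.* Take the name $(i,k,j,l)$ with $i<k$, so that $\alpha_k\le\alpha_i$. Put $\Delta=r_i-r_k$ and $e=\max(e_i,e_k)$. The two rows are not nested, so $e\ge1$.

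*Case 1: $\beta_j>2\beta_l$.* By (3), $c_l>2c_j$, and in particular $l<j$. The type 2 seed $(i,l,j)$ gives
$$\mu(C)\ge\alpha_i\beta_j\,\frac{c_l-c_j}{c_l}\ge\frac{\alpha_i\beta_j}2,$$
while $w(C)\le3\alpha_i\beta_j$.

*Case 2: $\beta_j\le2\beta_l$ and $\Delta>e/2$.* The list in $\mathrm{Pick}(i,k,5\Delta)$ fits. The type 1 seed $(i,k,l)$ gives $\mu(C)\ge\alpha_i\beta_l/5$, while $w(C)\le6\alpha_i\beta_l$.

In the remaining cases $\beta_j\le2\beta_l$ and $\Delta\le e/2\le(n-r_k)/2$. Thus $n-r_k\le2(n-r_i)$, and (3) gives $\alpha_i\le2\alpha_k$.

*Case 3: $\beta_l>2\beta_j$.* As in Case 1, the type 2 seed $(k,j,l)$ gives $\mu(C)\ge\alpha_k\beta_l/2$. Here $w(C)\le\frac92\alpha_k\beta_l$.

*Case 4: $\beta_l\le2\beta_j$.* Now the two row weights are within a factor of two of each other, and so are the two column weights. Switch names if necessary so that $e_i=e$. Then $w(C)\le9\alpha_i\beta_j$.

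Consider the type 3 seed $i$. We have $k\in\mathcal N_i$, and both lists have length at most $5e/2$, so they fit. Column $j$ is chosen with probability at least $\beta_j/(4\beta(X_i))$. This is immediate if $j\in X_i$. Otherwise $j\le r_i$, so $\beta_j\le\beta(X_i)/e$ by monotonicity, and $j$ is chosen with probability $1/(4e)$. Therefore
$$\mu(C)\ge\alpha_i|\mathcal N_i|\,e\,\beta(X_i)\cdot\frac1{|\mathcal N_i|}\cdot\frac1{3e}\cdot\frac{\beta_j}{4\beta(X_i)}=\frac{\alpha_i\beta_j}{12}.\qquad\blacksquare$$

The second lemma shows that a constant fraction of the mass is useful. The difficulty is that many rows may share almost the same holes and extras. Such rows have large seeds but form few checkerboards with one another. Because the columns are sorted, other rows must then supply the missing checkerboards.

**Lemma 2.** *We have $Z_1\le W(A)$, $Z_2\le W(A)$ and $Z_3\le33\,W(A)$.*

*Proof.* A type 1 seed $(i,k,l)$ lies in $|R_i\setminus R_k|\ge r_i-r_k$ checkerboards, each of weight at least $\alpha_i\beta_l$. Each checkerboard contains exactly one such seed, so $Z_1\le W(A)$. Exchanging rows and columns gives $Z_2\le W(A)$.

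For $Z_3$, fix a row $i$ with $e=e_i\ge1$, and write $H=H_i$ and $X=X_i$. Put
$$P_k=R_k\setminus R_i,\qquad Q_k=R_i\setminus R_k,\qquad V_i=\sum_k\big(|Q_k|\beta(P_k)+|P_k|\beta(Q_k)\big).$$
Then $V_i$ is the sum of $\beta_j+\beta_l$ over the checkerboards that meet row $i$. Summing over all rows gives $\sum_i\alpha_iV_i=W(A)$. So it suffices to prove
$$|\mathcal N_i|\,e\,\beta(X)\le33\,V_i.\tag{5}$$

For $l\in H$ and $j\in X$, let $n_{ab}(l,j)$ count the rows $k$ with pattern $(A_{kl},A_{kj})=(a,b)$. We have $l<j$, and each row with pattern $10$ forms a checkerboard with row $i$. Hence
$$n_{10}(l,j)-n_{01}(l,j)=c_l-c_j\ge0,\qquad\sum_{l\in H,\,j\in X}\beta_j\,n_{10}(l,j)\le V_i.\tag{6}$$
Split $\mathcal N_i$ into the set $\mathcal D$ of rows with $\min(|P_k|,|Q_k|)\ge e/4$ and the set $\mathcal E$ of remaining rows.

*Rows in $\mathcal D$.* The quantity $|\mathcal D|\,e\,\beta(X)$ is the sum of $\beta_j$ over $(k,l,j)\in\mathcal D\times H\times X$. We split this sum by pattern.

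* Patterns $10$ and $01$ contribute at most $2V_i$, by (6).
* For pattern $11$ with $\beta_j>2\beta_l$, condition (3) gives $n_{11}\le c_j\le c_l-c_j\le n_{10}$. These terms contribute at most $V_i$.
* For pattern $11$ with $\beta_j\le2\beta_l$, we have $l\in P_k$. Row $k$ contributes at most $2e\beta(P_k)\le8|Q_k|\beta(P_k)$.
* For pattern $00$, we have $j\in Q_k$. Row $k$ contributes at most $e\beta(Q_k)\le4|P_k|\beta(Q_k)$.

The last two items together contribute at most $8V_i$. Thus $|\mathcal D|\,e\,\beta(X)\le11V_i$.

*Rows in $\mathcal E$.* The sizes $|P_k|$ and $|Q_k|$ differ by $|r_k-r_i|\le e/2$. So one is below $e/4$ and the other is below $3e/4$. Row $k$ therefore has pattern $01$ on at least $(e-|P_k|)(e-|Q_k|)\ge3e^2/16$ pairs in $H\times X$, and
$$\sum_{l\in H,\,j'\in X}n_{01}(l,j')\ge\frac{3e^2}{16}\,|\mathcal E|.\tag{7}$$

Next, for all $l\in H$ and $j,j'\in X$,
$$\beta_j\,n_{01}(l,j')\le2\beta_{j'}\,n_{10}(l,j')+2\beta_j\,n_{10}(l,j).\tag{8}$$
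If $\beta_j\le2\beta_{j'}$, this follows from (6). Otherwise $c_{j'}>2c_j$ by (3), and (8) follows from
$$n_{10}(l,j)\ge c_l-c_j\ge c_{j'}-c_j\ge c_{j'}/2\ge n_{01}(l,j')/2.$$

Sum (8) over $l,j,j'$ and apply (6) and (7). This gives $\frac{3}{16}e^2|\mathcal E|\,\beta(X)\le4eV_i$, so $|\mathcal E|\,e\,\beta(X)\le22V_i$. Adding the bounds for $\mathcal D$ and $\mathcal E$ proves (5). $\blacksquare$

**Lemma 3.** *There is an integer-valued function $M(A)\le6Z_1+6Z_2+Z_3$ for which Step 1 takes $O(1)$ expected time. The preprocessing and update costs are as in Theorem 1.*

*Proof.* We first treat a single line. Let $x$ be a binary vector of length $d\le L$ with a fixed number $h$ of ones, where $0<h<d$. Let $u_p>0$ and $g_p$ be fixed nonincreasing integer sequences of size $O(L)$. Put
$$f(p,q)=u_p(g_p-g_q)\qquad(p<q).$$
This quantity does not decrease when $p$ decreases or $q$ increases. Call $p<q$ an *inversion* if $x_p=0$ and $x_q=1$, and let $S$ be the sum of $f$ over inversions. We construct a number $\widehat S\le6S$ and a procedure that returns each inversion with probability $f(p,q)/\widehat S$, and otherwise fails.

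Let $Y=\{p\le h:x_p=0\}$ and $Y'=\{q>h:x_q=1\}$, so that $|Y|=|Y'|$. Every inversion lies in one of the disjoint sets
$$E_1=Y\times Y',\qquad E_2=\{(p,q):p\in Y,\ p<q\le h\},\qquad E_3=\{(p,q):q\in Y',\ h<p<q\}.$$

Fix a bijection $\sigma:Y\to Y'$. A pair of $E_2$ that is not an inversion has $q\in Y$. The map $(p,q)\mapsto(p,\sigma(q))$ sends these pairs injectively into $E_1$ without decreasing $f$. The map $(p,q)\mapsto(\sigma^{-1}(p),q)$ does the same for $E_3$. All pairs of $E_1$ are inversions, so the sum of $f$ over the three sets is at most $3S$.

On $E_1$ we write
$$f(p,q)=u_p(g_p-g_h)\cdot1+u_p\cdot(g_h-g_q).$$
Each term is a product of nonnegative weights on $Y$ and on $Y'$. It can be totalled and sampled with two weighted lists.

On $E_2$, give $p\in Y$ the weight $F$ obtained by rounding $\sum_{p<q\le h}f(p,q)$ up to a power of two, with zero left as zero. For each pair $(p,F)$, precompute a list of the weights $f(p,p+1),f(p,p+2),\dots$, continued for as long as their sum is at most $F$. Add a failure symbol that brings the sum to $F$. To sample, draw $p$, draw $q$ from its list, and fail if $q>h$. Treat $E_3$ in the same way, starting from $q$ and moving left.

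Let $\widehat S$ be the total weight of these parts. Rounding costs at most a factor of two, so $\widehat S\le6S$. Choose a part proportionally to its weight, sample from it, and fail unless the result is an inversion. This is the required procedure.

For type 1 seeds, apply it to each column $l$ with $u=\alpha$ and $g=r$, and give the column weight $\beta_l\widehat S$. For type 2 seeds, apply it to each row $i$ after reversing and complementing the row. Here $u_{n+1-j}=\beta_j$ and $g_{n+1-j}=m-c_j$, and the row gets weight $\alpha_i\widehat S$. For type 3, give each row its mass. Store all these weights in weighted lists, and let $M(A)$ be their sum.

The precomputed lists depend only on $(u,g)$, so they are shared by all columns, or by all rows. There are $O(L\log L)$ of them, each of length $O(L)$. The rounded sums and the possible windows are tabulated within the same $O(L^2\log L)$ bound.

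A swap changes two entries in each of four lines. It therefore changes $O(1)$ weights in $O(1)$ lists. $\blacksquare$

*Proof of Theorem 1.* Put $U=108M$. By Lemma 1, Step 4 is well defined, and $C$ is returned with probability $w(C)/U(A)$. These probabilities sum to at most one, so $W\le U$. Lemmas 2 and 3 give $M\le45W$, so $U\le\kappa W$.

For Step 2, keep $H_i$, $X_i$, and the zeros and ones of each line in unordered arrays with position pointers. Also keep a list of the weights $\beta_j$ on each $X_i$. Each is updated in $O(1)$ expected time.

Finally, a name of $C$ and a seed type determine every choice in Steps 1–2, except for the coin in type 3. So $\mu(C)$ is a sum of at most eight explicit rational terms and is computed in constant time. $\blacksquare$

We now recover the two chains. Their holding times depend on the total probability of a move, which we do not know. Thinning [LS79] makes it unnecessary to know it.

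**Theorem 2.** *For all margins with no constant row or column, after $O(L^2\log L)$ preprocessing, one can generate the successful swaps of the swap algorithm, or of the Rectangle Loop algorithm, together with the numbers of iterations between them. The output has exactly the law of the original chain. From every state, the next swap takes $O(1)$ expected time.*

*Proof.* For the swap algorithm take $\alpha=\beta=1$ and $D=m(m-1)n(n-1)$. For the Rectangle Loop algorithm take $D=m^2n^2$, and let $\alpha_i$ and $\beta_j$ be the least powers of two with $\alpha_i\ge n/(n-r_i)$ and $\beta_j\ge m/c_j$. Both choices are admissible. By (1) and (2), the kernel has the form
$$\mathbb P(A,A^C)=\theta(C)\,w(C)/D$$
with an explicit rational $\theta(C)\in[1/4,1]$.

Suppose $U(A)>D$. Then we run the original algorithm. Each iteration takes $O(1)$ expected time and moves with probability at least $W(A)/(4D)\ge1/(4\kappa)$.

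Suppose $U(A)\le D$. Replace an iteration by a coin toss with success probability $U(A)/D$. On success, run one trial and keep its output $C$ with probability $\theta(C)$. This swaps $C$ with probability $\theta(C)w(C)/D$, as required.

A single geometric variable gives the number of iterations until the next successful toss. Each successful toss produces a swap with probability at least $W(A)/(4U(A))\ge1/(4\kappa)$. So the expected work is $O(1)$ in this case too. $\blacksquare$

We can also use the trial as a proposal, which gives a constant number of swaps per iteration.

**Theorem 3.** *For all margins with no constant row or column, there is a symmetric single-swap kernel $\mathbb P_*$ that dominates $\mathbb P_s$ off the diagonal and satisfies*
$$\mathbb P_*(A,A^C)\ge\frac1{\kappa\max\{s(A),s(A^C)\}},\qquad1-\mathbb P_*(A,A)\ge\frac1{21\kappa}$$
*for every $A$ and every checkerboard $C$ of $A$. After $O(L^2\log L)$ preprocessing, an iteration takes $O(1)$ expected time.*

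*Proof.* Take $\alpha=\beta=1$, so that $W=4s$. Put $D=m(m-1)n(n-1)$ and $U'=\min(U,D)$. Propose by one trial if $U(A)\le D$, and by the swap algorithm otherwise. Each neighbour $B$ is proposed with probability $4/U'(A)$.

Make the swap, read $U'(B)$, and keep the swap with probability $\min\{1,U'(A)/U'(B)\}$. Then
$$\mathbb P_*(A,B)=\frac4{\max\{U'(A),U'(B)\}}.$$
This gives every claim except the bound on the probability of moving. For that bound we show
$$\sum_C s(A^C)\le20\,s(A)^2.\tag{9}$$

The left side counts pairs $(C,C')$ in which $C'$ is a checkerboard of $A^C$. Write $[a,b;x,y]$ for the rectangle with rows $a,b$ and columns $x,y$.

*The rectangles are equal or share no cell.* Then $C'$ is a checkerboard of $A$. There are at most $s(A)^2$ such pairs.

*They share two cells.* Up to transposition, $C=[a,b;x,y]$ and $C'=[a,b;x,z]$. Then $[a,b;y,z]$ is a checkerboard of $A$, and together with $C$ it determines $C'$. There are at most $s(A)^2$ such pairs.

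*They share one cell.* Write $C=[a,b;x,y]$ and $C'=[a,c;x,z]$. After complementing if necessary,
$$A_{ax}=A_{by}=A_{az}=A_{cx}=1,\qquad A_{ay}=A_{bx}=A_{cz}=0.$$
If $A_{cy}=1$, then $[a,c;y,z]$ is a checkerboard of $A$. If $A_{bz}=1$, then $[b,c;x,z]$ is one. If both entries vanish, then $[b,c;x,y]$ and $[a,b;y,z]$ both are.

In each case two checkerboards of $A$, one of which may be $C$, span all six lines. So at most $s(A)^2/2$ submatrices of size $3\times3$ occur. Each contains 36 ordered pairs of rectangles that share exactly one cell. This proves (9).

By Cauchy–Schwarz and (9),
$$1-\mathbb P_*(A,A)\ge\frac1\kappa\sum_C\frac1{s(A)+s(A^C)}\ge\frac1\kappa\cdot\frac{s(A)^2}{21\,s(A)^2}.\qquad\blacksquare$$

## 5 Lower Bounds and Applications

### 5.1 A Concrete Example

The Rectangle Loop algorithm sees the matrix only through simple queries. Define a *probe* to be reading one entry, or requesting a uniform zero or a uniform one from a chosen row or column. The next result shows that no cleverer use of probes can replace our data structure.

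**Theorem 4.** *Let $N\ge2$ and $n=2N+2$. There are $n\times n$ margins with no constant row or column for which every matrix has $\binom N2+2$ checkerboards, two of them at fixed positions.*

*Suppose a randomized procedure knows these margins and makes at most $q$ adaptive probes into a uniformly random matrix, with no other information about it. Then it outputs one of the other $\binom N2$ checkerboards with probability at most $16(q+2)^2/N^2$.*

*Proof.* Consider
$$A=\begin{pmatrix}J&J&E\\J&\Pi&0\\E'^{\mathsf T}&0&0\end{pmatrix}.$$
Here $J$ is the $N\times N$ matrix of ones and $\Pi$ is an $N\times N$ permutation matrix. Each of $E,E'$ is a $2\times2$ permutation matrix followed by $N-2$ zero rows.

Comparing rows shows that there are $\binom N2$ checkerboards in $\Pi$, one in each of $E$ and $E'^{\mathsf T}$, and no others. Swaps preserve this form, so every matrix with these margins has it. Under the uniform law, $\Pi$ is uniform and independent of $E,E'$. We reveal $E,E'$ for free, and we may assume $q+2\le N/4$.

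A line through $\Pi$ has $N$ known ones. Its other $N+2$ cells contain exactly one further one. A request for a one discloses that entry with probability $1/(N+1)$, and otherwise reveals nothing. A request for a zero can be answered by reading two distinct random cells among those $N+2$ and returning the first zero. We also read the four cells of the output. This makes at most $2q+4$ elementary steps, and success requires that two ones of $\Pi$ be disclosed.

Suppose that $z\le2q+3$ zeros of $\Pi$ have been read and at most one of its ones has been disclosed. Then $\Pi$ is uniform among the permutations consistent with this information. Take a consistent permutation with an undisclosed one at $(i,j)$. At least $N-2-z$ other rows can be exchanged with row $i$ without violating the information. Each resulting permutation has a zero at $(i,j)$ and determines the original one. Therefore
$$\Pr(\Pi_{ij}=1\mid\text{history})\le\frac1{N-1-z}\le\frac2N.$$

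So until the second disclosure, each step discloses a new one with conditional probability at most $2/N$. Two disclosures occur with probability at most $\binom{2q+4}2(2/N)^2\le16(q+2)^2/N^2$. $\blacksquare$

On these margins the swap algorithm already changes $\Pi$ with probability $\Theta(n^{-2})$. Thus, at stationarity, no memoryless single-swap rule with a bounded number of probes improves that rate by more than a constant factor.

By (1) and (2), the next successful swap of either chain lies in $\Pi$ with probability at least $1/19$. By Theorem 4 and Markov's inequality, generating it from probes alone takes $\Omega(n)$ probes in expectation. The lists of holes and extras reduce this cost to $O(1)$.

### 5.2 Counting Is Harder than Sampling

The online matrix–vector (OMv) conjecture has the following consequence [HKNS15]. Fix $\delta>0$. After polynomial preprocessing of an $N\times N$ binary matrix $G$, no algorithm can decide whether $u^{\mathsf T}Gv>0$ for $N$ successive pairs of binary vectors in total time $O(N^{3-\delta})$, with error probability at most $1/3$.

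The next reduction follows the pattern of those for dynamic 4-cycle problems [HHH22], with swaps as the only updates.

**Proposition 5.** *Assume the OMv conjecture and fix $\delta>0$. No algorithm with polynomial preprocessing maintains $s(A)$ exactly for $n\times n$ matrices, under arbitrary swaps, in amortized time $O(n^{1-\delta})$ per swap.*

*Proof.* Let $b(A)$ count the $2\times2$ submatrices of ones, and put $t_{ik}=|R_i\cap R_k|$. Expanding $s(A)=\sum_{i<k}(r_i-t_{ik})(r_k-t_{ik})$ gives
$$s(A)=2b(A)-\sum_{i,j}r_ic_jA_{ij}+\gamma(\mathbf r,\mathbf c),$$
where $\gamma$ depends only on the margins. The middle sum is updated in constant time, so maintaining $s$ also maintains $b$.

Pad $G$ with zeros to size $2N\times2N$. Add rows $p,p',p''$ and columns $q,q',q''$. On the old columns, rows $p,p'$ hold $(v,\mathbf1-v)$ and its complement. On the old rows, columns $q,q'$ hold $(u,\mathbf1-u)$ and its complement. Put a checkerboard on $[p,p'';q,q'']$, and set all other new entries to zero.

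Changing one bit of $u$ or $v$ is one swap. Row $p''$ and column $q''$ each contain a single one. Hence swapping $[p,p'';q,q'']$ changes $b$ by exactly $\pm u^{\mathsf T}Gv$. The $N$ queries are answered with $O(N^2)$ swaps, which would take time $O(N^{3-\delta})$. $\blacksquare$

### 5.3 Applications

Up to normalization, $s(A)$ is the checkerboard score of Stone and Roberts [SR90]. With unit weights, a trial succeeds with probability $4s(A)/U(A)\ge1/\kappa$, and $U(A)$ is known. By Chernoff's bound, $O(\varepsilon^{-2}\log(1/\eta))$ trials estimate $s(A)$ within a factor $1\pm\varepsilon$ with probability $1-\eta$. This holds after any sequence of swaps, in contrast with Proposition 5.

The lazy swap chain has spectral gap at least $1/T$, where $T=\binom m2\binom n2$ [FQW26]. A stationary run of $T$ iterations of the swap algorithm contains $\mathbb E\,s(A)$ successful swaps on average. By Theorem 2, this run costs $O(\mathbb E\,s(A))$ after preprocessing, in place of $\Theta(m^2n^2)$. The saving is largest when checkerboards are scarce, as in nearly nested occurrence matrices.

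## 6 Discussion

The Rectangle Loop algorithm was designed to waste fewer proposals than the swap algorithm. Theorems 2 and 3 carry that improvement to its limit, up to absolute constants, for all margins with no constant row or column. Theorem 4 shows that the exact simulation cannot be achieved by retuning the Rectangle Loop's queries.

These results do not reduce the number of successful swaps that either original chain needs in order to mix. The proved constants are large, and we have run no numerical experiments, so the practical gain remains to be measured. The proof of Lemma 2 also treats every checkerboard as an allowed move. We do not know whether constant time per swap is possible with general structural zeros.
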